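# A Data-Rate Theorem for Edge Agreement: Robust Consensus of Multi-agent Systems via Spanning Tree Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits per unit time the edges of a digraph must carry for leaderless robust consensus. Only relative measurements are available, the channels are noiseless and follow a fixed schedule, and the protocol is designed from knowledge of the digraph. Input-to-state stable consensus is achievable if and only if the fractional packing number of directed spanning trees, with unrestricted roots and the edge rates as capacities, exceeds the entropy $h$ of one agent. We prove this in two settings. For the class of all $\eta$-Lipschitz dynamics on $\mathbb R^n$, with delay-free packets and average rate constraints, $h=n\eta/\ln 2$. For stabilizable and detectable linear agents that are not asymptotically stable, $h$ is the usual topological entropy, and the result holds even for constant-rate channels with arbitrary known delays. The impossibility part allows relaying and network coding. The protocols use neither, and need no bound on the initial states or the disturbances. Appointing the best leader raises the required rates by a factor of at most two, and this is sharp.

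## 1. Introduction

In many multi-agent systems the available measurements are differences between neighboring agents. The edge agreement framework of Zelazo and Mesbahi [2] takes these differences as the state of the network. Zeng, Wang and Zheng [1] extended it to digraphs and used input-to-state stability (ISS) to study leaderless consensus of Lipschitz nonlinear agents under bounded disturbances. In their analysis the edge states are known exactly. One spanning tree then determines all edge states, and the other edges add no information.

This changes when each edge carries finitely many bits per unit time. Unstable dynamics keep producing disagreement, which the edges must report fast enough. We ask which assignments of rates to the edges make robust consensus possible.

For a single linear feedback loop, the data-rate theorem says that the rate must exceed the topological entropy of the plant [3, 4]. Sufficient rates for nonlinear plants are given in [5], and ISS under quantization is obtained in [6, 7]. Systems with several channels are studied in [8, 9]. For consensus, static quantization of edge states is analyzed in [10]. In models where agents encode their own states, sufficient rates are known for integrators [11], linear agents [12] and high-order oscillators [13]. To our knowledge, no necessary and sufficient condition on the individual edge rates was known for unstable agents on a general digraph.

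Let $R^-(S)$ be the total rate of the edges entering a node set $S$. In the relative-sensing model of Section 2, we show that robust consensus is achievable exactly when

$$R^-(S_0)+\dots+R^-(S_k)>k\,h$$

for every family of at least two disjoint nonempty node sets $S_0,\dots,S_k$. For $h=0$ this is the familiar requirement of a spanning tree. The result has three parts.

First, if the condition fails, an arbitrarily small disturbance makes the disagreement of linear agents unbounded under any protocol (Theorem 1). Second, the condition is necessary and sufficient for the class of nonlinear agents in [1], if packets are delay-free and only average rates are limited (Theorem 2). Third, it is necessary and sufficient for stabilizable, detectable linear agents with a non-Hurwitz state matrix, even if bits are sent at a constant pace and arrive late (Theorem 3).

Several ingredients are borrowed. The packing theorem is due to Frank [14], and the Brunn–Minkowski argument for one loop appears in [4]. Adaptive quantizer ranges come from [5–7]. Dividing the digits of a measurement among channels, and signaling through the plant, are used in [8]. Spanning trees also govern common randomness and secret key generation in networks [16, 17].

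Two further constructions are needed here. One lets each edge track the scale of its signal with no coordination between edges. The other lets many trees work simultaneously on the same real number, although no data are relayed.

Section 2 fixes the model, and Section 3 introduces the agreement capacity of a digraph. Section 4 proves the main results. Section 5 gives examples, and Section 6 concludes.

## 2. Basic Concepts and Preliminary Results

### 2.1 Graphs and Spanning Trees

We write $|\cdot|$ for the Euclidean norm and $\log$ for the logarithm to base 2. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ nodes. An edge $e=(j,i)$ delivers information to $i$ and has a rate $R_e>0$.

A *spanning tree* is directed away from its root, which may be any node. The *depth* of a tree edge $(j,i)$ is the distance in the tree from the root to $i$. A *subpartition* is a family $S_0,\dots,S_k$ of disjoint nonempty node sets with $k\ge1$. It need not cover $\mathcal V$.

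**Lemma 1** (Frank [14]; see [15, Ch. 53]). *A directed multigraph contains $K$ edge-disjoint spanning trees, with unrestricted roots, if and only if, for every subpartition $S_0,\dots,S_k$, at least $Kk$ edges enter one of the sets $S_l$.*

### 2.2 Agents, Protocols and ISS

Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i$ and disturbance $w_i\in\mathbb R^n$. Edge $e=(j,i)$ has an output $y_e$. The first model is that of [1]:

$$\dot x_i=f(t,x_i)+u_i+w_i,\qquad y_e=x_j-x_i. \tag{1}$$

**Assumption 1.** The function $f$ is locally integrable in $t$ and satisfies $|f(t,x)-f(t,x')|\le\eta|x-x'|$. Only $\eta$ is known. We put $h=n\eta/\ln2$.

The second model is

$$\dot x_i=Ax_i+Bu_i+w_i,\qquad y_e=C(x_j-x_i). \tag{2}$$

**Assumption 2.** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is not Hurwitz. We put $h=\sum_\lambda\max\{\operatorname{Re}\lambda,0\}/\ln 2$, summing over the eigenvalues of $A$ with multiplicity.

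Agents do not measure their own states. If they could, each would simply stabilize itself without communication.

**Definition 1** (Protocol). Every edge has an encoder that sends packets of bits to the receiving agent. Sending times, packet lengths and delays are fixed in advance on a common clock. Finitely many bits are sent in any bounded interval, and

$$\limsup_{t\to\infty}\frac{\text{number of bits sent on } e \text{ during }[0,t]}{t}\le R_e .$$

A packet on $e=(j,i)$ is any function of the history of $y_e$ and of the packets that $i$ or $j$ received strictly earlier. The input $u_i(t)$ is a function of $t$ and of the packets received by $i$ so far, and is locally integrable.

A protocol is *local* if each packet on $e$ depends only on the history of $y_e$. It is *paced* if the bits on $e$ are sent one at a time, at least $1/R_e$ apart.

Put $D(t)=\max_{i,j}|x_i(t)-x_j(t)|$ and $\xi=\max_i\|w_i\|_\infty$.

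**Definition 2** (Robust Consensus). A protocol achieves robust consensus if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$D(t)\le\beta(D(0),t)+\gamma(\xi)$$

for all initial states, all bounded disturbances and all $t\ge0$. For model (1), the same protocol and the same $\beta,\gamma$ must serve every $f$ in Assumption 1.

Our protocols satisfy an explicit estimate. Fix any $\theta\in(0,1)$ and let $\psi(r)=\max\{r^{1-\theta},r^{1+\theta}\}$. The estimate is

$$D(t)+\max_i|u_i(t)|\le c_1\left(e^{-c_2t}\psi(D(0))+\psi(\xi)\right) \tag{3}$$

with constants $c_1,c_2>0$. A linear gain cannot be expected, since at finite rate it is impossible even for one unstable loop [18].

## 3. The Agreement Capacity of a Digraph

**Definition 3** (Agreement Capacity). The agreement capacity is

$$\sigma=\min_{S_0,\dots,S_k}\ \frac1k\sum_{l=0}^kR^-(S_l),$$

where the minimum is over all subpartitions.

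The next lemma identifies $\sigma$ with the fractional packing number of spanning trees.

**Lemma 2.** *If $0<s<\sigma$, there are spanning trees $\mathcal T_0,\dots,\mathcal T_{K-1}$, not necessarily distinct, such that each edge $e$ lies in at most $KR_e/s$ of them. Conversely, the existence of such a list implies $\sigma\ge s$.*

*Proof.* Replace $e$ by $\lfloor KR_e/s\rfloor$ parallel edges. The sets of any subpartition are then entered by at least $Kk\sigma/s-|\mathcal E|$ edges. This is at least $Kk$ once $K(\sigma/s-1)\ge|\mathcal E|$, so Lemma 1 applies.

Conversely, a spanning tree enters every $S_l$ that does not contain its root. Hence $Kk\le (K/s)\sum_lR^-(S_l)$. ∎

In particular, $\sigma>0$ exactly when $\mathcal G$ has a spanning tree, that is, when it is quasi-strongly connected.

For comparison with leader-follower control, define

$$\kappa_r=\min\{R^-(S):\emptyset\ne S\subseteq\mathcal V\setminus\{r\}\},\qquad \kappa=\max_r\kappa_r .$$

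**Lemma 3.** *Deleting the edges into $r$ leaves a digraph of capacity $\kappa_r$. Moreover, $\kappa\le\sigma\le2\kappa$.*

*Proof.* At least $k$ sets of a subpartition avoid $r$. So the capacity is at least $\kappa_r$, both before and after the deletion. After the deletion, $\{r\}$ together with a set attaining $\kappa_r$ gives equality.

For the upper bound, take the complement of a set attaining $\kappa_r$, for each $r$. These proper subsets cover $\mathcal V$, and the rate leaving each is at most $\kappa$. Choose a minimal subcover $U_0,\dots,U_k$. Then $k\ge1$, and the sets $S_l=U_l\setminus\bigcup_{l'\ne l}U_{l'}$ form a subpartition. An edge entering $S_l$ starts in some $U_{l'}$ with $l'\ne l$, and it leaves that set. Thus $k\sigma\le(k+1)\kappa\le 2k\kappa$. ∎

## 4. Robust Consensus under Data-Rate Constraints

### 4.1 Edge Agreement with Finitely Many Bits

It is convenient to design a protocol first as if an unbounded integer could be sent for free.

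A *floating-point scheme* repeats with period $T$ and has $P$ slots per period, each belonging to one edge. In period $m$, the encoder of a slot computes a sample $y(m)$ from its edge output. It sends the *exponent* $\lfloor\log|y(m)|\rfloor$ and a *mantissa* of fixed length. The receiver applies, within the period, an input determined by these two items.

A slot may be *dropped* in any period, and then produces no input. Zero samples are always dropped. Let $D_m=D(mT)$, and let $\varepsilon_m$ be the largest norm of a sample dropped in period $m$, or $0$ if there is none.

**Lemma 4.** *Suppose that, for an integer $g\ge1$ and every pattern of drops:*

*(a) in period $m$, all samples, all inputs and $D(t)$ are bounded by $2^g\max\{D_m,\xi\}$;*

*(b) $D_{m+1}\le\max\{D_m/2,\ 2^g\xi,\ 2^g\varepsilon_m\}$.*

*Let $\Lambda=\lceil4P(g+1)/\theta\rceil$. Then each exponent can be replaced by a header of $H=4+\lceil\log(2\Lambda+2)\rceil$ bits, computed from the samples of its own slot, so that (3) holds.*

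*Proof.* *Step 1: the header.* The encoder of each slot keeps the quantities

$$\pi(m)=\max\{\log|y(m)|,\ \pi(m-1)-1\},\qquad k(m)=\lceil\pi(m)/\Lambda\rceil,$$

with $\pi(-1)=-\infty$. Encoder and receiver share an integer pointer $a(m)$, which starts at $0$ and stays there while $\pi=-\infty$. Afterwards $a(m)$ is a point nearest to $k(m)$ in

$$\{-2,\dots,2\}\ \cup\ \{a(m-1)-2,\dots,a(m-1)+2\}.$$

Four bits describe this choice.

The slot is served if $y(m)\ne0$, $a(m)=k(m)$ and $\log|y(m)|\ge\pi(m)-\Lambda$. Otherwise it is dropped. A served exponent lies between $\Lambda(a(m)-2)$ and $\Lambda a(m)$. So the remaining header bits can specify it or announce a drop.

*Step 2: a comparison sequence.* Let $V_m$ be the maximum of $\log D_m$ and the numbers $\pi(m-1)-g-1$ of all slots. Then $V_0=\log D_0$. By (a), for every slot,

$$\pi(m)\le g+\max\{V_m,\log\xi\},\qquad V_{m+1}\le g+\max\{V_m,\log\xi\}. \tag{4}$$

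Put $\omega=\log\xi+g+1$ and fix $m_1$. If $V_{m_1}\le\omega$, then $D_{m_1}\le2^{g+1}\xi$.

Otherwise, let $m_0$ be the least index such that $V_m>\omega$ for all $m_0\le m\le m_1$, and put $v=V_{m_0}$. Either $m_0=0$ and $v=\log D_0$, or (4) gives $v\le\omega+g$.

Starting from $v_{m_0}=v$, call period $m$ *bad* if some slot has

$$a(m)\ne k(m)\quad\text{and}\quad\pi(m)>v_m-g-1. \tag{5}$$

Put $v_{m+1}=v_m+g$ after a bad period, and $v_{m+1}=v_m-1$ otherwise.

We claim that $V_m\le v_m$ for $m_0\le m\le m_1$. Assume this at $m<m_1$. Then $v_m>\omega$, so (4) gives $\pi(m)\le v_m+g$ and settles the case of a bad period.

In any other period, a nonzero dropped sample satisfies one of

$$\log|y|\le\pi(m)\le v_m-g-1,\qquad \log|y|<\pi(m)-\Lambda\le v_m-g-1.$$

Hence (b) gives $\log D_{m+1}\le v_m-1$. Also $\pi(m)-g-1\le v_m-1$, and the claim follows.

*Step 3: counting bad periods.* Let $\ell=m_1-m_0$, and let $\nu$ be the number of bad periods in $[m_0,m_1)$. Put $X=(g+1)\nu$ and $J=X+2(g+1)$. Note that $v\le v_m+m-m_0\le v+X$.

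Consider a slot that satisfies (5) for the first time at $m'\in[m_0,m_1)$. The sequence $\tilde\pi(m)=\pi(m)+m-m_0$ is nondecreasing. On $[m',m_1)$ it lies between $v-g-1$ and $v+X+g$. Its total increase there is therefore at most $J$, and $|\pi(m')|\le|v|+\ell+J$.

Let $\Delta(m)=|a(m)-k(m)|$. Since the pointer can always return to $\{-2,\dots,2\}$,

$$\Delta(m')+1\le|k(m')|-1\le|\pi(m')|/\Lambda .$$

For $m>m'$ we have $|k(m)-k(m-1)|\le1+(\tilde\pi(m)-\tilde\pi(m-1))/\Lambda$. Thus, whenever $\Delta(m)>0$,

$$\Delta(m)\le\Delta(m-1)-1+\frac{\tilde\pi(m)-\tilde\pi(m-1)}{\Lambda}.$$

When $\Delta(m)=0$, trivially $\Delta(m)\le\Delta(m-1)$. Summing shows that $\Delta>0$ in at most $(|v|+\ell+2J)/\Lambda$ periods of $[m',m_1)$. Adding over the $P$ slots gives

$$X\le\frac\theta4\bigl(|v|+\ell+2X+4(g+1)\bigr).$$

Hence $X\le\frac\theta2(|v|+\ell)+2g+2$, and

$$\log D_{m_1}\le v-\ell+X\le v+\theta|v|-\ell/2+2g+2 .$$

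Since $2^{v+\theta|v|}=\psi(2^v)$, in all cases

$$D_{m_1}\le2^{2g+2}\max\{2^{-m_1/2}\psi(D_0),\ \psi(2^{2g+1}\xi)\}.$$

Together with (a), this gives (3). ∎

On paced channels the trees cannot simply take turns, because the capacity of an idle edge is lost. The following *digit procedure* lets them work concurrently.

Each agent has a real position $p_i$, and time proceeds in rounds. At the start of a round, an edge $(j,i)$ may take samples of $p_j-p_i$, each with an arbitrary error of size at most $\varepsilon$. At the end of the round, agent $i$ adds to $p_i$ a *move* determined by each sample. A zero sample gives no move.

Take the trees of Lemma 2, a positive multiple $M$ of $K$, and a radix $Q=2^b$ with an integer $b\ge N+3$. For $l\in\mathbb Z$, the part of $y$ at *level* $l$ is

$$[y]_l=\operatorname{sgn}(y)\,Q^l\left(\lfloor|y|/Q^l\rfloor\bmod Q\right).$$

*First stage.* Write each residue $r\in\{0,\dots,M-1\}$ as $r=Kr_1+r_2$ with $0\le r_2<K$. An edge of depth $d$ in $\mathcal T_{r_2}$ serves $r$ in round $r_1+d$. For a sample $y\neq0$, the move is $[y]_l$, where $l$ is the largest integer with $l\equiv r\pmod M$ and $Q^l\le|y|$.

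This stage takes $M/K+N-2$ rounds. In each round, edge $e$ serves at most $KR_e/s$ residues. Given the exponent of $y$, a move is described by $b+1$ bits.

*Second stage.* In $N-1$ further rounds, the edges of $\mathcal T_0$ act in order of depth. The move is obtained from the sample $y$ by keeping its sign and the $M$ leading base-$Q$ digits of $|y|$, and replacing by $0$ every digit outside

$$\mathcal A=\{0,\dots,6N\}\cup\{Q-6N,\dots,Q-1\}.$$

Given the exponent, this move is described by $1+M\lceil\log(12N+1)\rceil$ bits, a number independent of $b$.

**Lemma 5.** *No move is larger in absolute value than its sample. If the positions initially have diameter $d_0$, their final diameter is at most $4NQ\max\{Q^{1-M}d_0,\ \varepsilon\}$.*

*Proof.* The first assertion is immediate, as is the case $d_0=\varepsilon=0$. Otherwise take as unit of length the least integer power of $Q$ that is at least $\max\{Q^{1-M}d_0,\varepsilon\}$. This change of unit only permutes the residues. Now $d_0\le Q^{M-1}$ and $\varepsilon\le1$, and it suffices to bound the final diameter by $4N$.

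*Step 1: the range of the first stage.* An agent makes at most one move per residue, hence at most one per level. So its moves at levels below $l$ have total size at most $Q^l$.

Suppose that all samples so far are smaller than $Q^M$ in absolute value. Then no level above $M-1$ has been used. Let $Y$ be the total size of the moves made at level $M-1$. All current differences and samples are bounded by

$$d_0+2Q^{M-1}+1+Y\le4Q^{M-1}+Y.$$

A move at level $M-1$ at most doubles the right-hand side. There are at most $N-1$ such moves, because they belong to one residue. By induction, all differences and samples in the first stage are bounded by $2^{N+1}Q^{M-1}<Q^M$.

*Step 2: each tree aligns its own level.* Fix $l\in\{0,\dots,M-1\}$. Let $(j,i)$ be an edge of the tree serving the residue of $l$, and let $y$ be the corresponding sample.

If $|y|\ge Q^l$, the move is $[y]_l$. If $|y|<Q^l$, then $[y]_l=0$ and any move is at a negative level. In both cases the move of $i$ at level $l$ equals $[y]_l$. The move of $j$ at that level, if any, was completed before $y$ was taken.

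Now $y-[y]_l$ is within $Q^l$ of $Q^{l+1}\mathbb Z$. Moves at higher levels lie in $Q^{l+1}\mathbb Z$. Moves of $i$ and $j$ at lower levels contribute at most $2Q^l$, and the sampling error is at most $1$. So at the end of the first stage, $p_j-p_i$ is within $4Q^l$ of $Q^{l+1}\mathbb Z$.

Summing along paths in the tree gives, for all pairs $i,j$,

$$\operatorname{dist}(p_j-p_i,\ Q^{l+1}\mathbb Z)\le4NQ^l,\qquad l=0,\dots,M-1. \tag{6}$$

*Step 3: the second stage.* Let $o$ be the root of $\mathcal T_0$, which does not move in this stage. We show by induction that an agent $i$ at depth $d$ ends within $2d$ of $p_o$.

Its parent is already within $2(d-1)$ of $p_o$, so its sample $y$ differs from $p_o-p_i$ by at most $2N$. Step 1 gives $|y|<Q^M$, and (6) gives

$$\operatorname{dist}(y,Q^{l+1}\mathbb Z)\le6NQ^l,\qquad l=0,\dots,M-1 .$$

Hence all digits of $|y|$ at levels $0,\dots,M-1$ belong to $\mathcal A$ and are reproduced correctly. The move differs from $y$ by at most $1$, so $i$ ends within $2$ of its parent. ∎

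### 4.2 Main Results

#### 4.2.1 Necessity

**Theorem 1.** *Consider (2) under Assumption 2, and suppose $\sigma\le h$. For every protocol, every initial state and every $\xi_0>0$, there is a disturbance with $\xi\le\xi_0$ for which $D(t)$ is unbounded.*

*Proof.* Choose a subpartition with $\sum_lR^-(S_l)\le kh$, and a node $i_l$ in each $S_l$. Call a disturbance *admissible* if $\xi\le\xi_0$, the agents within each of $S_1,\dots,S_k$ receive a common signal, and all other agents receive zero. The *transcript* up to time $t$ is the list of packets sent during $[0,t]$ on edges entering one of the sets $S_l$.

*Step 1.* For admissible disturbances, the transcript up to time $t$ determines the inputs of all agents in $\bigcup_lS_l$ on $[0,t]$.

Indeed, for $i,j\in S_l$, the difference $z=x_j-x_i$ has a fixed initial value and obeys $\dot z=Az+B(u_j-u_i)$. So a packet on an edge inside $S_l$ is determined by earlier inputs in $S_l$ and earlier packets received in $S_l$. Induction over the sending times proves the assertion.

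*Step 2.* Let $\Pi:\mathbb R^n\to\mathbb R^q$ be onto with $\Pi A=A_+\Pi$, where $A_+$ carries the eigenvalues of $A$ with nonnegative real part. Put

$$\zeta=\bigl(\Pi(x_{i_l}-x_{i_0})\bigr)_{l=1}^k\in\mathbb R^d,\qquad d=kq,\qquad F=I_k\otimes e^{A_+}.$$

Then $\det F=2^{kh}$, and at integer times

$$\zeta(m+1)=F\zeta(m)+\omega_m+\chi_m .$$

By Step 1, the input term $\chi_m$ is determined by the transcript up to $m+1$. The disturbance term $\omega_m$ can be chosen freely in a fixed closed ball $\mathcal B$ of volume $c^d$, with $c>0$.

*Step 3.* Fix an admissible disturbance on $[0,m_0]$. Suppose that the values $\zeta(m)$, $m>m_0$, are bounded uniformly over all admissible continuations.

For a realizable transcript $\rho$ up to time $m\ge m_0$, let $Z_m(\rho)$ be the closure of the set of compatible values of $\zeta(m)$. Put $r_m=\max_\rho\operatorname{vol}(Z_m(\rho))^{1/d}$. These numbers have a finite upper bound $\bar r>0$.

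Let $n_m$ be the number of transcript bits sent in $(m,m+1]$. The set $FZ_m(\rho)+\mathcal B$ is covered by at most $2^{n_m}$ translates of sets $Z_{m+1}(\rho')$, one for each extension $\rho'$ of $\rho$. The Brunn–Minkowski inequality, which says that $\operatorname{vol}^{1/d}$ is superadditive under sums of nonempty compact sets, gives

$$2^{n_m/d}\,r_{m+1}\ \ge\ 2^{kh/d}r_m+c\ \ge\ \bigl(2^{kh/d}+c/\bar r\bigr)r_m .$$

In particular $r_{m_0+1}>0$. Multiplying the later inequalities and using $r_m\le\bar r$, we obtain

$$\liminf_{m\to\infty}\frac1m\sum_{m'<m}n_{m'}\ \ge\ d\log\bigl(2^{kh/d}+c/\bar r\bigr)>kh .$$

This contradicts the rate constraints.

Thus every admissible disturbance on $[0,m_0]$ can be continued until $|\zeta|$ exceeds any given number. Repeating this for the numbers $1,2,3,\dots$ gives a single disturbance for which $D$ is unbounded. ∎

#### 4.2.2 Lipschitz Nonlinear Agents

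**Theorem 2.** *Consider (1) under Assumption 1, with delay-free packets and the average rate constraints of Definition 1. Robust consensus is achievable if and only if*

$$\sigma>n\eta/\ln2 .$$

*In that case, for every $\theta\in(0,1)$, a local protocol achieves (3).*

*Proof.* Necessity is Theorem 1 for $f(t,x)=\eta x$.

For sufficiency, choose $h<s'<s<\sigma$ and take the $K$ trees of Lemma 2. Let $b$ be a large integer, and put

$$\delta=2^{-b},\qquad P=K(N-1),\qquad T=\frac{nKb}{s'},\qquad t_*=\frac{\delta^K}{P(15^P\eta+2)} .$$

*Step 1: the scheme.* Each period begins with $P$ consecutive slots of length $t_*$. They run through the trees one after another, and through the edges of each tree in order of depth. All inputs vanish for the rest of the period.

The sample $y$ of a slot is the edge state at its start. The mantissa names a point nearest to $2^{-\lfloor\log|y|\rfloor}y$ in a $\delta$-net of the ball of radius 2. There is such a net with at most $(1+4/\delta)^n$ points, so $n(b+3)$ bits suffice.

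The receiver obtains $\hat y$ with $|\hat y-y|\le\delta|y|$ and applies $\hat y/t_*$ during the slot. For a dropped slot, $\hat y=0$.

*Step 2: growth.* Only one agent acts in a slot, and $|\hat y|\le2|y|$. By Gronwall's inequality, a slot starting at $t_0$ satisfies

$$D(t)\le e^{\eta t_*}\bigl(3D(t_0)+2\xi t_*\bigr)\le15\max\{D(t_0),\xi\}.$$

So $D\le15^P\max\{D_m,\xi\}$ during the slots of period $m$. Applying Gronwall's inequality to the rest of the period gives condition (a) of Lemma 4 with $g=O(b)$.

*Step 3: contraction.* Let $p_i$ be $x_i(mT)$ plus the sum of the vectors $\hat y$ applied by $i$ so far in the period. By the choice of $t_*$, at slot boundaries

$$|(x_j-x_i)-(p_j-p_i)|\le\delta^K\max\{D_m,\xi\}.$$

Regard a dropped sample as replaced by $0$. Every sample then equals $p_j-p_i$ up to an error of at most

$$\varepsilon=\varepsilon_m+\delta^K\max\{D_m,\xi\}.$$

Consider one tree, and let $d_0$ be the diameter of the points $p_i$ before its slots. Let $a_d$ be the largest distance to the root of an agent of depth $d$ after its move. Then $a_0=0$ and

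$$a_d\le a_{d-1}+\varepsilon+\delta(d_0+a_{d-1}+\varepsilon)\le2a_{d-1}+\delta d_0+2\varepsilon .$$

The new diameter is therefore at most $2^N(\delta d_0+2\varepsilon)$, whichever node is the root. For $b>N$, the diameter after all $K$ trees is at most $(2^N\delta)^KD_m+2^{N+2}\varepsilon$. Hence

$$D_{m+1}\le e^{\eta T}\bigl(c\,\delta^KD_m+c\,\varepsilon_m+(c+2T)\xi\bigr),$$

with $c$ independent of $b$ and $f$. Since $e^{\eta T}\delta^K=2^{-Kb(1-h/s')}$, the coefficient of $D_m$ is at most $1/4$ for large $b$. Condition (b) follows with $g=O(b)$.

*Step 4: rates.* Lemma 4 gives a local protocol satisfying (3), with $H=O(\log b)$. Its average rate on $e$ is at most

$$\frac{KR_e}{s}\cdot\frac{n(b+3)+H}{T}=R_e\,\frac{s'}{s}\,(1+o(1)),$$

which is below $R_e$ for large $b$. ∎

**Remark 1.** Some restriction on delay is unavoidable for this class. Suppose every packet is delayed by at least $\tau$, where $\sinh(\eta\tau/2)>1$. Then no rates suffice.

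To see this, let $f(t,x)=a(t)x$ and $z=x_1-x_2$. Take two runs that coincide up to time $t$ and whose values of $z(t+\tau/2)$ are $W$ apart. Their inputs coincide until $t+\tau$. Continue both with $w=0$, once with $a=\eta$ and once with $a=-\eta$. At time $t+\tau$ the distances are $We^{\eta\tau/2}$ and $We^{-\eta\tau/2}$, respectively. By the triangle inequality, the two continuations of one of the runs end at least $W\sinh(\eta\tau/2)$ apart. Start with two disturbances on $[0,\tau/2]$ that give $W>0$, and iterate. The distances diverge, contradicting Definition 2.

#### 4.2.3 Linear Agents over Paced Channels with Delay

For known linear dynamics, neither pacing nor delay changes the threshold.

**Theorem 3.** *Consider (2) under Assumption 2, with arbitrary known constant delays on the edges. Robust consensus is achievable if and only if*

$$\sigma>\frac1{\ln2}\sum_\lambda\max\{\operatorname{Re}\lambda,0\}.$$

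*In that case, for every $\theta\in(0,1)$, a local paced protocol achieves (3).*

*Proof.* Necessity is Theorem 1. For sufficiency, choose $h<s<\sigma$ and the trees of Lemma 2. Let $\tau$ be the largest delay.

Split $\mathbb R^n=X_+\oplus X_-$ into the spectral subspaces of $A$ for $\operatorname{Re}\lambda\ge0$ and $\operatorname{Re}\lambda<0$. Take a real Jordan basis $v_1,\dots,v_q$ of $X_+$, with dual functionals $\phi_\alpha$ vanishing on $X_-$. There are $h_\alpha\ge0$ with $\sum_\alpha h_\alpha=h$ and

$$|e^{At}v_\alpha|\le c(1+t)^n2^{h_\alpha t},\qquad t\ge0 .$$

Fix $\epsilon_0>0$ with $h+q\epsilon_0<s$. For a large integer $b$, put $T=b^2$ and $Q=2^b$. Let $M_\alpha$ be the least multiple of $K$ with $M_\alpha\ge(h_\alpha+\epsilon_0)b$. Below, time is measured from the start of the current period, and implied constants do not depend on $b$.

*Step 1: moves and samples.* We work with $\tilde x_i(t)=e^{-At}x_i(t)$, which satisfies $\dot{\tilde x}_i=e^{-At}(Bu_i+w_i)$.

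By stabilizability, $X_+$ lies in the controllable subspace. So on any unit interval in the period, and for any real $\rho$, an input of size $2^{O(T)}|\rho|$ adds exactly $\rho v_\alpha$ to $\tilde x_i$. We call this a move by $\rho$ in coordinate $\alpha$. Let $p_i^\alpha$ be $\phi_\alpha(x_i(0))$ plus the moves of $i$ in this coordinate so far.

By detectability, the unobservable subspace lies in $X_-$. Suppose all inputs vanish on $[t,t+1]$. A bounded linear function of $y_e$ on this interval then gives the $X_+$ component of $x_j(t)-x_i(t)$ with error $O(\xi)$. The encoder thus obtains a sample of $p_j^\alpha-p_i^\alpha$ with error at most $2^{O(T)}\xi$. This bound includes the disturbance accumulated since the period began.

*Step 2: the scheme.* For $\alpha=1,\dots,q$ in turn, run the digit procedure on the positions $p_i^\alpha$ with $M=M_\alpha$. Each round consists of a unit interval for observation, an interval for transmission, a wait of length $\tau$, and a unit interval for the moves. Inputs vanish outside the move intervals. There are $O(b)$ rounds and $P=O(b)$ slots. Step 4 checks that they fit into one period.

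*Step 3: the conditions of Lemma 4.* In each round an agent makes at most $K$ moves, none larger than its sample. Apart from the sampling errors, a diameter therefore grows by at most a factor $1+2K$ per round. With Step 1, this gives (a) with $g=O(T)$, wherever the rounds are placed in the period.

For (b), regard dropped samples as replaced by $0$. Lemma 5 applies with $\varepsilon=\varepsilon_m+2^{O(T)}\xi$. The final diameter of the $p_i^\alpha$ is at most

$$O\bigl(2^{2b-(h_\alpha+\epsilon_0)T}\bigr)D_m+2^{O(T)}(\varepsilon_m+\xi).$$

Completed moves do not change the $X_-$ component of $\tilde x_i$. Multiplying by $e^{AT}$ gives

$$D_{m+1}\le O\Bigl(\|e^{AT}|_{X_-}\|+T^n2^{2b-\epsilon_0T}\Bigr)D_m+2^{O(T)}(\varepsilon_m+\xi).$$

The coefficient of $D_m$ tends to zero as $b\to\infty$. So (b) holds with $g=O(T)$, and Lemma 4 supplies headers of length $H=O(\log b)$.

*Step 4: duration.* In a first-stage round, edge $e$ sends at most $(KR_e/s)(b+1+H)$ bits. At spacing $1/R_e$, these fit into a transmission interval of length $K(b+1+H)/s$, which is the same for all edges. A second-stage round takes time $O(b)$. The total duration is

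$$\sum_{\alpha=1}^q\Bigl(\frac{M_\alpha}K+N-2\Bigr)\Bigl(\frac{K(b+1+H)}s+\tau+2\Bigr)+O(b)=\frac{h+q\epsilon_0}{s}\,b^2+O(b\log b).$$

This is less than $T$ for large $b$. The protocol is therefore well defined, local and paced, and Lemma 4 gives (3). ∎

#### 4.2.4 Leaders, Total Rate and Undirected Graphs

**Corollary 1.** *The following hold in the setting of Theorem 2 and in that of Theorem 3.*

1. *Robust consensus with a leader $r$, meaning $u_r\equiv0$, is achievable if and only if $\kappa_r>h$. If leaderless robust consensus is achievable, then after doubling all rates it is achievable with some leader.*
2. *On a quasi-strongly connected digraph, the infimum of $\sum_eR_e$ over the rates that permit robust consensus is $(N-1)h$.*
3. *Suppose instead that the graph is undirected, and each edge has one encoder whose packets reach both endpoints. Robust consensus is achievable if and only if every partition of $\mathcal V$ into $k+1\ge2$ parts is crossed by edges of total rate greater than $kh$.*

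*Proof.* For sufficiency in item 1, delete the edges into $r$ and use Lemma 3. In our protocols, an agent that receives no packets applies no input. For necessity, repeat the proof of Theorem 1 with $S_0=\{r\}$ and a set $S_1$ attaining $\kappa_r$. Since $u_r$ is known, the packets entering $r$ can be omitted from the transcript. The doubling statement follows from $\sigma\le2\kappa$.

For item 2, the subpartition into single nodes gives the lower bound. Rates just above $h$ on one spanning tree, and small rates elsewhere, approach it.

For necessity in item 3, repeat the proof of Theorem 1 with the packets on crossing edges as the transcript. For sufficiency, use the Tutte–Nash-Williams theorem [15, Ch. 51]: a multigraph has $K$ edge-disjoint spanning trees if and only if every partition into $k+1$ parts is crossed by at least $Kk$ edges. This replaces Lemma 1 in the proof of Lemma 2. Orient each tree away from a root, and let only the child endpoint act on the packets of that tree. Both constructions then apply unchanged. ∎

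## 5. Examples

In these examples all edges have the same rate $R$.

### 5.1 Case 1: Standard Digraphs

| Digraph | Leaderless threshold | Threshold with the best leader |
|---|---|---|
| Directed tree | $R>h$ | $R>h$ |
| Directed cycle | $R>(N-1)h/N$ | $R>h$ |
| Path with edges in both directions | $R>h/2$ | $R>h$ |
| Complete digraph | $R>h/N$ | $R>h/(N-1)$ |

In each row, the subpartition into single nodes gives $\sigma\le|\mathcal E|R/(N-1)$. Equality follows from Lemma 2, using respectively the tree itself, the $N$ spanning paths, the two paths rooted at the ends, and the $N$ stars.

The third row shows that the factor two in Corollary 1 is sharp. On the directed cycle, consensus is possible even though every agent receives fewer than $h$ bits per unit time, too few to track an uncontrolled neighbor.

### 5.2 Case 2: A Six-Agent Network

The strongly connected example of [1] consists of the cycle $2\to1\to3\to5\to2$ and the two-way links $2\leftrightarrow4$ and $3\leftrightarrow6$. Reversing all edges gives an isomorphic digraph, so the orientation convention does not matter.

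The sets $\{1\},\{4\},\{5\},\{6\}$ each have one entering edge, so $\sigma\le4R/3$. The four spanning trees rooted at these nodes use each edge at most three times, so $\sigma=4R/3$. Counting the total rate alone would give the larger value $8R/5$.

For three-dimensional $\eta$-Lipschitz agents, Theorem 2 gives the exact condition

$$R>\frac{9\eta}{4\ln2}\approx3.25\,\eta .$$

With any leader, the condition becomes $R>3\eta/\ln2\approx4.33\,\eta$.

## 6. Conclusions

With relative sensing and scheduled noiseless channels, robust consensus is governed by the inequality $\sigma>h$. The left side depends only on the network and the right side only on one agent. Edges outside a spanning tree, which are redundant when measurements are exact, contribute through the further spanning trees that they make possible.

The results concern feasibility. The protocols use a common clock and a schedule computed from the digraph, and their gains and inputs can be large near the threshold. The nonlinear threshold is exact for the Lipschitz class as a whole, while a particular known vector field may need less. The exact nonlinear threshold for paced channels or small positive delays remains open, as does the case of noisy channels.

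## References

1. Z. Zeng, X. Wang, Z. Zheng. Convergence analysis using the edge Laplacian: robust consensus of nonlinear multi-agent systems via ISS method. arXiv:1502.06732, 2015.
2. D. Zelazo, M. Mesbahi. Edge agreement: graph-theoretic performance bounds and passivity analysis. *IEEE Trans. Automat. Control* 56, 2011.
3. S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control* 49, 2004.
4. G. N. Nair, F. Fagnani, S. Zampieri, R. J. Evans. Feedback control under data rate constraints: an overview. *Proc. IEEE* 95, 2007.
5. D. Liberzon, J. P. Hespanha. Stabilization of nonlinear systems with limited information feedback. *IEEE Trans. Automat. Control* 50, 2005.
6. D. Liberzon, D. Nešić. Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Trans. Automat. Control* 52, 2007.
7. Y. Sharon, D. Liberzon. Input to state stabilizing controller for systems with coarse quantization. *IEEE Trans. Automat. Control* 57, 2012.
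8. A. S. Matveev, A. V. Savkin. *Estimation and Control over Communication Networks*. Birkhäuser, 2009.
9. C. Kawan, J.-C. Delvenne. Network entropy and data rates required for networked control. arXiv:1409.6037, 2014.
10. D. V. Dimarogonas, K. H. Johansson. Stability analysis for multi-agent systems using the incidence matrix: quantized communication and formation control. *Automatica* 46, 2010.
11. T. Li, M. Fu, L. Xie, J.-F. Zhang. Distributed consensus with limited communication data rate. *IEEE Trans. Automat. Control* 56, 2011.
12. K. You, L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Trans. Automat. Control* 56, 2011.
13. Z. Qiu, L. Xie, Y. Hong. Data rate for distributed consensus of multi-agent systems with high order oscillator dynamics. arXiv:1609.09206, 2016.
14. A. Frank. On disjoint trees and arborescences. In *Algebraic Methods in Graph Theory*, Colloq. Math. Soc. János Bolyai 25, North-Holland, 1981.
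15. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
16. S. Venkatesan, V. Anantharam. The common randomness capacity of a network of discrete memoryless channels. *IEEE Trans. Inform. Theory* 46, 2000.
17. S. Nitinawarat, C. Ye, A. Barg, P. Narayan, A. Reznik. Secret key generation for a pairwise independent network model. *IEEE Trans. Inform. Theory* 56, 2010.
18. N. C. Martins. Finite gain $l_p$ stabilization requires analog control. *Systems & Control Letters* 55, 2006.
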